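# On the Approximation Power of Random Features under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many random features does it take to approximate a Lipschitz function of $d$ variables when the variables are not independent? Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis determined this number, up to constants in the exponent, for the uniform distribution on the cube. We prove that the same formula holds for *every* isotropic log-concave distribution, in every regime of the dimension, the Lipschitz constant and the accuracy. In particular, $\mathrm{poly}(d)$ features approximate all 1-Lipschitz functions to any fixed accuracy, even where polynomials of bounded degree fail to do so. As consequences we determine the metric entropy and the sample complexity of the Lipschitz class under all such distributions, and we obtain polynomial-size random ReLU networks on every isotropic polytope with polynomially many facets. The features are random ReLUs applied to a Langevin flow with frozen noise.

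## 1 Introduction

### 1.1 Background and motivation

Uniform approximation of all 1-Lipschitz functions on $[-1,1]^d$ requires a linear space of dimension exponential in $d$. Hsu et al. [HSSV21] showed that mean-square approximation is far cheaper. Under the uniform distribution on the cube, $d^{O(L^2/\epsilon^2)}$ random ReLUs approximate any $L$-Lipschitz function to error $\epsilon$, and they gave a matching lower-bound. Their argument rests on an explicit trigonometric basis, which exists because the coordinates are independent.

Some assumption on the distribution is needed, since measures concentrated near exponentially many separated points force exponential width [SRV24]. This leaves several questions:

- Is the polynomial bound due to independence, or does convexity suffice?
- Are some convex bodies, at the same scale, much harder or much easier than the cube?
- What features should be used when no explicit orthogonal basis is available?

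We answer these questions for log-concave distributions, which have density $e^{-V}$ with $V$ convex. They include the uniform distribution on any convex body. To fix the scale we take the distribution to be *isotropic*, with mean zero and identity covariance. Up to a constant factor, this is the scale of the cube $[-1,1]^d$.

### 1.2 Our results

We study the following question.

> *Given an isotropic log-concave distribution $\mu$, how many features, drawn without knowledge of the target, are needed for their span to approximate every Lipschitz function?*

Section 2.3 has the definitions. The main points are these:

- A feature is a random element of $L_2(\mu)$. Its distribution may depend on $\mu$ and on $L/\epsilon$.
- Error is measured in $L_2(\mu)$.
- The targets form the class $\mathrm{Lip}_L$ of $L$-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $|\mathbb E_\mu f|\le L$.

Throughout, $R=L^2/\epsilon^2$ and
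$$
\Phi=\Phi(R,d)=\begin{cases}R\log(d/R+2)&R\le d,\\ d\log(R/d+2)&R>d.\end{cases}
$$
This is the exponent found in [HSSV21] for the cube.

**Theorem 1 (Informal upper-bound).** *Let $\mu$ be log-concave with covariance at most the identity, and let $L/\epsilon\ge1$. For a suitable feature distribution, with probability $0.9$, the span of $\exp(O(\Phi))$ independent features $\epsilon$-approximates all of $\mathrm{Lip}_L$ simultaneously.*

**Theorem 2 (Informal lower-bound).** *Let $\mu$ be isotropic and log-concave, and let $L/\epsilon$ exceed a universal constant. For every feature distribution, some sinusoid in $\mathrm{Lip}_L$ requires $\exp(\Omega(\Phi))$ features.*

Table 1 lists these bounds and their consequences.

| Quantity | Distribution | Bound | Theorem |
|---|---|---|---|
| Number of features | log-concave, covariance $\preceq I$ | $\exp(O(\Phi))$ | 1 / 8 |
| Number of features | isotropic log-concave | $\exp(\Omega(\Phi))$ | 2 / 13 |
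| Size of a random ReLU network | isotropic polytope with $m$ facets | $m^3\exp(O(\Phi))$ | 15 |
| Metric entropy of $\mathrm{Lip}_1$ | isotropic log-concave | $\exp(\Theta(\Phi))$ | 16 |
| Samples for regression, $\mu$ known | isotropic log-concave | $\exp(\Theta(\Phi))$ | 16 |

*Table 1: All implied constants are universal.*

**Discussion.** The Kannan–Lovász–Simonovits (KLS) inequality says that, up to a universal factor, constants approximate Lipschitz functions as well under any isotropic log-concave measure as under the Gaussian. Theorems 1 and 2 extend this universality from the constants to approximating spaces of large dimension.

Theorem 16 implies that the minimax squared risk of 1-Lipschitz regression from $n$ samples is $\Theta(\log d/\log n)$ for $d^{C}\le n\le\exp(d^{0.99})$, under every known isotropic log-concave design. Bizeul and Klartag [BK25b] obtained this rate, in a smaller range of $n$, assuming that polynomials approximate at the Gaussian rate. That assumption can fail. For the product exponential measure, constant accuracy needs degree $\Omega(\log d)$ (Appendix C), and the polynomials of that degree form a space of dimension $d^{\Omega(\log d)}$.

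Our features are not depth-2 gates, because their input first passes through a nonlinear map determined by $\mu$. We do not settle whether depth-2 networks of polynomial width suffice for every isotropic log-concave distribution.

### 1.3 Our techniques

#### 1.3.1 Upper-bounds

Let $\Psi(x)$ be the position at time $T$ of the Langevin diffusion for $\mu$ started at $x$, with the same Brownian path used for all $x$. In the main regime $R\le d$ we take $T\approx\log(d/R+2)$ and argue in three steps.

1. The map $\Psi$ is only known to be non-expansive pointwise. We show that on average it contracts exponentially: two independent samples end at squared distance $O(de^{-cT})=O(R)$.
2. Despite this loss of information, every Lipschitz function is close to $x\mapsto\mathbb E\,F(\Psi(x)+\sqrt\tau Z)$ for some $F$ of norm $e^{O(RT)}$. Here $Z$ is Gaussian and $\tau\approx T$.
3. Near a given point, a Gaussian convolution is a mixture of ReLUs with moderate coefficients. By step 1, $\Psi$ sends most inputs near a single point. Sampling from the mixture finishes the proof.

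Since $F$ is large, step 3 must be exponentially accurate, and the tails of $\mu$ are too heavy to give the optimal exponent directly. However, exponential accuracy is needed only over the Brownian path, where the tails are Gaussian. A small set of inputs can simply be discarded.

#### 1.3.2 Lower-bounds

Sinusoids are not orthogonal under a general $\mu$, so we bound the eigenvalues of the covariance operator of a random sinusoid. This requires high moments of $\langle X,X'\rangle$ for independent samples $X,X'$. Step 1 above controls these as well, because it writes $X$ as a sub-Gaussian vector plus a short remainder.

### 1.4 Related work

Our main external input is the KLS conjecture [KLS95], proved in 2026; see the preprints [BKL26, BaK26]. We also use the spectral monotonicity theorem of Klartag and Putterman [KP21].

**Upper-bounds.** The closest earlier results use product structure, uniform convexity, or polynomials.

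- [HSSV21] treat the cube, and [DSP27] studies shallow networks under general product distributions.
- Bizeul and Klartag [BK25a, BK25b] study polynomial approximation under log-concave measures. For the product exponential measure they obtain error $O(\log\log d/\log k)$ at degree $k$.
- For *strongly* log-concave measures, E. Milman [Mil18] compared the whole spectrum with the Gaussian one. Polynomials achieve the Gaussian rate for these measures [GRP27], a result announced by Bizeul and Klartag. Uniform measures on convex bodies and measures with exponential tails lie outside this class.

Several ingredients of our proof are borrowed. The operator on vector fields in Lemma 9 is that of Helffer and Sjöstrand [HS94], and its spectral gap parallels results of Guerini and Savo [GS04] for convex domains. Turning a distance into a likelihood ratio by a Gaussian shift is in the spirit of Wang's Harnack inequality [Wan97]. Sampling from a mixture of gates goes back to Barron [Bar93], and we use an operator form of that argument, as in Bach [Bac17].

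**Lower-bounds.** Dimension arguments against linear methods appear in [Bar93, KMS20, HSSV21], and Wu and Long [WL22] use a spectral version. Bizeul and Klartag [BK25b] proved the entropy lower-bound of Theorem 16 for $\epsilon>d^{-\eta}$, where $\eta<1/4$ is a universal constant. We extend it to all smaller $\epsilon$. Like them, we obtain Lipschitz functions by smoothing bounded ones.

## 2 Preliminaries

### 2.1 Notations

The letters $c,C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm, and $\sigma(z)=\max(z,0)$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $Z\sim\gamma$.

For $X\sim\mu$ independent of $Z$, let $\mu_t$ be the law of $X+\sqrt tZ$. The operator $H_tF(x)=\mathbb EF(x+\sqrt tZ)$ is a contraction from $L_2(\mu_t)$ to $L_2(\mu)$. Its adjoint is $Q_t$.

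The function $\Phi$ is increasing in $R$, and $\Phi/R$ is decreasing. Changing $R$ by a constant factor therefore changes $\Phi$ by at most a constant factor. For $R\ge1$ we also have $\log(2dR)\le C\Phi$, so factors polynomial in $d$ and $R$ are absorbed by $e^{C\Phi}$.

### 2.2 Facts about log-concave measures

**Fact 3 (KLS inequality [BKL26, BaK26]).** *There is a universal $\kappa\ge1$ such that every log-concave $\mu$ with covariance at most $2I$ satisfies $\mathrm{Var}_\mu f\le\kappa\,\mathbb E_\mu|\nabla f|^2$ for all locally Lipschitz $f$.*

By the Gromov–Milman theorem [Led01], it follows that every 1-Lipschitz $f$ satisfies
$$\mu(|f-\mathbb E_\mu f|>s)\le Ce^{-cs}.\tag{1}$$
In particular, $\mathrm{Lip}_1$ is bounded in $L_4(\mu)$ by a universal constant.

**Fact 4 ([KP21, Theorem 2.4]).** *If $\mu$ is log-concave and $u\ne0$ is in the Sobolev space $H^1(\mu)$, then*
$$\|Q_tu\|_{\mu_t}^2\ge\|u\|_\mu^2\exp\left(-t\,\|\nabla u\|_\mu^2/\|u\|_\mu^2\right).$$

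This is the integrated form of their theorem. They show that the Rayleigh quotient of $Q_tu$, which equals $-\frac{d}{dt}\log\|Q_tu\|_{\mu_t}^2$, is non-increasing.

**Fact 5 (Slicing theorem [KL25]).** *An isotropic log-concave density on $\mathbb R^d$ is bounded by $C^d$.*

Call $\mu\propto e^{-V}$ *regular* if $V$ is convex, $\nabla V$ is globally Lipschitz, and the covariance is at most $2I$. Every log-concave density $\mu$ with covariance at most $I$ satisfies
$$\mu\le2\tilde\mu\quad\text{for some regular }\tilde\mu.\tag{2}$$
To see this, take $V$ lower semicontinuous. The envelopes $V_\beta(x)=\inf_y\{V(y)+\beta|x-y|^2/2\}$ are convex, have Lipschitz gradients, and increase to $V$. The envelope $V_1$ grows at least linearly. By dominated convergence, the mass and the first two moments of $e^{-V_\beta}$ converge to those of $e^{-V}$, so any large $\beta$ works.

### 2.3 Random feature approximation

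**Definition 6 (Minimum width).** Let $\mathcal D$ be a distribution on $L_2(\mu)$. Then $\mathrm{MinWidth}_{L,\epsilon,\delta,\mu,\mathcal D}$ is the least $r$ such that, with probability at least $1-\delta$ over independent $g_1,\dots,g_r\sim\mathcal D$, every $f\in\mathrm{Lip}_L$ is within $\epsilon$ of their span.

This strengthens the definition in [HSSV21], where $f$ is fixed before the features are drawn.

For regular $\mu$, consider the diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0=x,$$
and put $\Psi(x)=\Psi^W(x)=X_T$. Its generator is $\mathcal L=\Delta-\nabla V\cdot\nabla$. Its semigroup $P_t$ preserves $\mu$ and is self-adjoint on $L_2(\mu)$, with Dirichlet form $\|\nabla f\|_\mu^2$. Since $\nabla V$ is monotone, differentiating the distance between two solutions gives
$$|\Psi^W(x)-\Psi^W(x')|\le|x-x'|,\qquad|\Psi^{W+h}(x)-\Psi^W(x)|\le\sqrt{2T}\,\|\dot h\|_{L_2[0,T]}.\tag{3}$$
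We will use Gaussian concentration [Led01]: a function of $W$ that is $\ell$-Lipschitz for the norm $\|\dot h\|_{L_2}$ exceeds its mean by $s$ with probability at most $e^{-s^2/2\ell^2}$.

**Definition 7 (Langevin ReLU features).** Fix $T>0$, $B\ge1$ and $G\subseteq\mathbb R^d$, and let $\tau=512T$. Draw independently a Brownian path $W$, a point $x'\sim\mu$, a weight $w\sim\gamma$, and a bias $b$ uniform on $[-B,B]$. The feature is
$$g(x)=\mathbf 1_G(x)\,\sigma\big(\langle w,v(x)\rangle-b\big),\qquad v(x)=\frac{\Psi(x)-\Psi(x')}{\sqrt\tau}.$$

## 3 Upper-bounds for Lipschitz functions in $L_2(\mu)$

**Theorem 8 (Formal version of Theorem 1).** *Let $\mu$ have a log-concave density and covariance at most $I$, and let $R=L^2/\epsilon^2\ge1$. There is a feature distribution $\mathcal D$, depending only on $\mu$ and $R$, such that for all $\delta\in(0,\frac12]$,*
$$\mathrm{MinWidth}_{L,\epsilon,\delta,\mu,\mathcal D}\le e^{C\Phi(R,d)}\log(1/\delta).$$

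The features are those of Definition 7 for the measure $\tilde\mu$ in (2). Sections 3.1–3.3 carry out the three steps from the introduction, and Section 3.4 combines them. Until the last paragraph of the proof we assume that $\mu$ is regular.

### 3.1 The flow forgets its starting point

**Lemma 9.** *If $X,X'\sim\mu$ and $W$ are independent, then $\mathbb E|\Psi(X)-\Psi(X')|^2\le2\kappa d\,e^{-T/2\kappa}$.*

**Proof.** We use only the convexity of $V$ and the Poincaré inequality. Convolving $V$ with a narrow symmetric bump changes $V$ and $\nabla V$ by uniformly small amounts. It therefore changes $\Psi$, $\mu$ and the Poincaré constant by arbitrarily little. So we may assume that $V$ is smooth, with bounded derivatives of every order at least two. Write $A=\nabla^2V\succeq0$.

For a smooth vector field $u$ that is bounded together with its derivatives, let
$$\mathcal E(u)=\mathbb E_\mu\left[|Du|^2+\langle Au,u\rangle\right].$$
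We first show that
$$\mathbb E_\mu|u|^2\le2\kappa\,\mathcal E(u).\tag{4}$$
Put $\nabla^*u=\langle\nabla V,u\rangle-\operatorname{div}u$. Integration by parts gives
$$\mathbb E_\mu(\nabla^*u)^2=\mathbb E_\mu\left[\operatorname{tr}((Du)^2)+\langle Au,u\rangle\right]\le\mathcal E(u).$$
For a unit vector $\theta$ it also gives
$$\langle\mathbb E_\mu u,\theta\rangle=\mathbb E\left[\langle X-\mathbb EX,\theta\rangle\,\nabla^*u(X)\right]\le\sqrt{\kappa\,\mathcal E(u)}.$$
Thus $|\mathbb E_\mu u|^2\le\kappa\mathcal E(u)$. Fact 3, applied to each coordinate, gives $\mathbb E_\mu|u-\mathbb E_\mu u|^2\le\kappa\mathcal E(u)$. Adding the two bounds proves (4).

Let $J_t$ be the Jacobian of $x\mapsto X_t$, so that $\dot J_t=-A(X_t)J_t$ and $J_0=I$. The symmetric matrix field $M_t(x)=\mathbb E_W[J_t^\top J_t]$ is smooth, with bounded spatial derivatives on bounded time intervals. By the Markov property it solves the backward equation
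$$\partial_tM=\mathcal LM-AM-MA,\qquad M_0=I.$$
Applying (4) to the columns of $M$, we get
$$\frac d{dt}\mathbb E_\mu|M|^2=-2\,\mathbb E_\mu|DM|^2-4\,\mathbb E_\mu\operatorname{tr}(MAM)\le-2\sum_i\mathcal E(Me_i)\le-\frac1\kappa\mathbb E_\mu|M|^2 .$$
Hence $\mathbb E_\mu|M_T|^2\le de^{-T/\kappa}$, and by Cauchy–Schwarz
$$\mathbb E|J_T|^2=\mathbb E_\mu\operatorname{tr}M_T\le de^{-T/2\kappa}.$$
Finally, fix $W$ and apply Fact 3 to each coordinate of $\Psi^W$. Averaging over $W$ gives $\mathbb E|\Psi(X)-\Psi(X')|^2\le2\kappa\,\mathbb E|J_T|^2$. ∎

On a large set of inputs, this average bound improves to a Gaussian tail bound.

**Lemma 10.** *Let $1\le R\le d$ and $T=2\kappa\log(d/R+2)$. There is a set $G$ with $\mu(G^c)\le1/(2R^2)$ such that*
$$\mathbb E_W\exp\left(8|\Psi(x)-\Psi(x')|^2/\tau\right)\le e^{CR}\qquad\text{for all }x,x'\in G.$$

**Proof.** Let $D(x,x')=\mathbb E_W|\Psi(x)-\Psi(x')|$ and $\varphi(x)=\mathbb E_{X'\sim\mu}D(x,X')$. By (3), $\varphi$ is 1-Lipschitz. By Lemma 9, its mean is at most $\sqrt{2\kappa R}$. So (1) shows that $G=\{\varphi\le C\sqrt R\}$ has the required measure.

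For $x,x'\in G$, the triangle inequality gives $D(x,x')\le\varphi(x)+\varphi(x')\le C\sqrt R$. Let $Y$ be the positive part of $|\Psi(x)-\Psi(x')|-D(x,x')$. By (3) and Gaussian concentration, $\Pr[Y>s]\le e^{-s^2/16T}$, and so $\mathbb Ee^{Y^2/32T}\le2$. The claim follows from $\tau\ge1$ and
$$\frac{8|\Psi(x)-\Psi(x')|^2}{\tau}\le\frac{16D(x,x')^2}{\tau}+\frac{Y^2}{32T}.\qquad∎$$

### 3.2 Approximating Lipschitz functions with smoothed functions of the flow

Define $K=P_TH_\tau:L_2(\mu_\tau)\to L_2(\mu)$. That is,
$$KF(x)=\mathbb E_{W,Z}\,F\big(\Psi(x)+\sqrt\tau Z\big).$$

**Lemma 11.** *Let $T>0$ and $R\ge1$. For every $f\in\mathrm{Lip}_1$ there is $F$ with*
$$\|f-KF\|_\mu\le2/\sqrt R\qquad\text{and}\qquad\|F\|_{\mu_\tau}\le\Gamma:=e^{C(RT+\log2R)}.$$

**Proof.** The set $\{KF+e:\|F\|_{\mu_\tau}\le\Gamma,\ \|e\|_\mu\le2/\sqrt R\}$ is convex and weakly compact. By the separation theorem, it suffices to show that every unit vector $u\in L_2(\mu)$ satisfies
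$$\langle f,u\rangle_\mu\le\Gamma\|Q_\tau P_Tu\|_{\mu_\tau}+2/\sqrt R.\tag{5}$$

Let $\alpha=\|P_Tu\|_\mu$, and let $C_0\ge1$ be a universal bound on $\|f\|_\mu$. Split $f$ at level $R$ in the spectral decomposition of $-\mathcal L$. The upper part has norm at most $R^{-1/2}$, because $\|\nabla f\|_\mu\le1$. The lower part is the image under $P_T$ of a function of norm at most $C_0e^{RT}$. Therefore
$$\langle f,u\rangle_\mu\le C_0e^{RT}\alpha+R^{-1/2}.$$
This proves (5) when $\alpha\le\alpha_0:=e^{-RT}/(C_0\sqrt R)$.

Now suppose $\alpha>\alpha_0$. By the spectral theorem, $t\mapsto\log\|P_tu\|_\mu$ is convex, and its derivative is minus the Rayleigh quotient of $P_tu$. The Rayleigh quotient of $P_Tu$ is thus at most $\log(1/\alpha)/T$. Fact 4 gives
$$\|Q_\tau P_Tu\|_{\mu_\tau}\ge\alpha^{1+\tau/2T}\ge\alpha_0^{257}.$$
Since $\langle f,u\rangle_\mu\le C_0$, inequality (5) holds once $\Gamma\ge C_0\alpha_0^{-257}$. ∎

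### 3.3 Approximating Gaussian convolutions with mixtures of ReLUs

Part (a) of the next lemma will be used when $R\le d$, and part (b) when $R>d$.

**Lemma 12.** *Let $w\sim\gamma$, and let $b$ be independent and uniform on $[-B,B]$, where $B\ge1$. Given $F$ and a coefficient function $a(w,b)$, put*
$$\mathrm{err}(v)=\left|\mathbb EF(v+Z)-\mathbb E\left[a(w,b)\,\sigma(\langle w,v\rangle-b)\right]\right|.$$

*(a) If $F\in L_2(\gamma)$, there is $a$ with $\|a\|_2\le12Be^B\|F\|_\gamma$ and $\mathrm{err}(v)\le2e^{-B+4|v|^2}\|F\|_\gamma$ for all $v$.*

*(b) If $F\in L_2(dz)$, there is $a$ with $\|a\|_2\le12B\|F\|_{L_2(dz)}$ and $\mathrm{err}(v)\le C|v|^3B^{-1}\|F\|_{L_2(dz)}$ for all $v$.*

**Proof.** Write $s=\langle w,v\rangle$, and define
$$q_0(b)=-3b\,\mathbf 1_{|b|\le1},\qquad q_1(b)=\mathbf 1_{|b|\le1},\qquad q_n(b)=\frac{2b^{n-2}}{(n-2)!}\mathbf 1_{b>0}\quad(n\ge2).$$
For each $n$, the integral $\int q_n(b)\sigma(s-b)\,db$ equals $s^n/n!$ plus a function of $s$ of the opposite parity. For $n\le1$ this follows from $\sigma(z)=(z+|z|)/2$. For $n\ge2$ the integral is $2\sigma(s)^n/n!$.

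(a) Let $F_n$ be the degree-$n$ Hermite component of $F$, and let $S=(\sum_nF_n^2)^{1/2}$, so that $\|S\|_\gamma=\|F\|_\gamma$. Set $q(w,b)=\sum_nF_n(w)q_n(b)$. This series vanishes for $b<-1$ and is absolutely bounded by $6S(w)e^{\sigma(b)}$. Since $F_n$ has the parity of $n$,
$$\mathbb EF(v+Z)=\mathbb E\left[F(w)e^{s-|v|^2/2}\right]=\sum_n\frac{\mathbb E[F_n(w)s^n]}{n!}=\mathbb E_w\int q(w,b)\sigma(s-b)\,db.$$
Take $a=2Bq$. The omitted range $b>B$ contributes at most
$$2\,\mathbb E\left[S(w)e^s\mathbf 1_{s>B}\right]\le2e^{-B}\,\mathbb E\left[S(w)e^{2s}\right]\le2e^{-B+4|v|^2}\|F\|_\gamma.$$

(b) By Fourier inversion, $\mathbb EF(v+Z)=\mathbb E[\hat F(w)e^{is}]$, where $\hat F$ is the unitary Fourier transform. We have $\|\hat F\|_\gamma\le\|F\|_{L_2(dz)}$ and $\hat F(-w)=\overline{\hat F(w)}$. For $s>0$,
$$e^{is}-1-is=-\int_0^\infty e^{ib}\sigma(s-b)\,db.$$
Using the symmetry $w\mapsto-w$, we obtain $\mathbb EF(v+Z)=\mathbb E_w\int q(w,b)\sigma(s-b)\,db$ with
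$$q(w,b)=q_0(b)\operatorname{Re}\hat F(w)-q_1(b)\operatorname{Im}\hat F(w)-2\operatorname{Re}\big(\hat F(w)e^{ib}\big)\mathbf 1_{b>0}.$$
Here $|q|\le6|\hat F(w)|$. Take $a=2Bq$. The range $b>B$ contributes at most $\mathbb E[|\hat F(w)|\,|s|^3]/B$, and Cauchy–Schwarz completes the proof. ∎

### 3.4 Proof of Theorem 8

Let $\mu$ be regular and $R\ge1$. We first choose $T$, $B\le e^{C\Phi}$ and $G$, independently of the target, with $\mu(G^c)\le1/(2R^2)$ and with the following property. For every $f\in\mathrm{Lip}_1$ there is a coefficient function $a=a(W,x',w,b)$ satisfying
$$\|a\|_2\le e^{C\Phi},\qquad\big\|f-\mathbb E[a\,g]\big\|_\mu\le C/\sqrt R.\tag{6}$$
Since $\|f\mathbf 1_{G^c}\|_\mu\le C\mu(G^c)^{1/4}\le C/\sqrt R$, it is enough to approximate on $G$ the function $KF$ from Lemma 11. In both cases below $RT\le C\Phi$, so $\Gamma\le e^{C\Phi}$.

Put $F^{W,x'}(z)=F(\Psi(x')+\sqrt\tau z)$. For every $x'$,
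$$KF(x)=\mathbb E_W\mathbb E_Z\,F^{W,x'}\big(v(x)+Z\big).\tag{7}$$

*The case $R\le d$.* Take $T$ and $G$ from Lemma 10. Since $\Psi(x')\sim\mu$,
$$\mathbb E_{W,x'}\|F^{W,x'}\|_\gamma^2=\|F\|_{\mu_\tau}^2\le\Gamma^2.$$
Apply Lemma 12(a) to $F^{W,x'}$, and multiply the resulting coefficient by $\mathbf 1_G(x')/\mu(G)$. This gives $a$ with $\|a\|_2\le24Be^B\Gamma$. For $x\in G$, equation (7), Cauchy–Schwarz and Lemma 10 give
$$\big|KF(x)-\mathbb E[a\,g(x)]\big|\le4e^{-B}\,\mathbb E\left[\mathbf 1_G(x')\,\|F^{W,x'}\|_\gamma\,e^{4|v(x)|^2}\right]\le4e^{-B}\Gamma e^{CR}.$$
Taking $B=C\Phi$ with $C$ large proves (6).

*The case $R>d$.* Take $T=d/R$. Let $\rho$ be the density of $\mu_\tau$, which is log-concave with covariance at most $CI$, and let $y_0$ be its mode. Half of its mass lies in a ball of radius $C\sqrt d$, which has volume at most $C^d$. Hence $\rho(y_0)\ge C^{-d}$. Integrating the inequality $\sqrt{\rho(y)\rho(y_0)}\le\rho(\frac{y+y_0}2)$ then gives $\int\sqrt\rho\le C^d$. So the set $\Lambda=\{\rho<\eta\}$ has $\mu_\tau(\Lambda)\le C^d\sqrt\eta$.

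Let $G=\{K\mathbf 1_\Lambda\le\eta^{1/4}\}$. Markov's inequality and Cauchy–Schwarz give
$$\mu(G^c)\le C^d\eta^{1/4},\qquad\|\mathbf 1_G\,K(F\mathbf 1_\Lambda)\|_\mu\le\eta^{1/8}\Gamma.$$
For $\eta=e^{-C\Phi}$, both quantities are at most $1/(2R^2)$. We may therefore replace $F$ by $F\mathbf 1_{\Lambda^c}$, after which
$$\|F^{W,x'}\|_{L_2(dz)}\le\tau^{-d/4}\eta^{-1/2}\Gamma\le e^{C\Phi}.$$
Apply Lemma 12(b) in (7). By (3) we have $|v(x)|\le|x-x'|/\sqrt\tau$, so $\mathbb E|v(X)|^6$ is polynomial in $d$ and $R$. Taking $B=e^{C\Phi}$ with $C$ large proves (6).

*Sampling.* Consider the operators $\Sigma=\mathbb E[g\otimes g]$ and $\hat\Sigma=\frac1r\sum_ig_i\otimes g_i$ on $L_2(\mu)$. In both cases the bound on $|v(x)|$ gives $\mathbb E\|g\|_\mu^4\le e^{C\Phi}$. By independence,
$$\mathbb E\|\Sigma-\hat\Sigma\|_{\mathrm{HS}}^2\le\mathbb E\|g\|_\mu^4/r.$$
So with probability at least $0.95$ we have $\Sigma\preceq\hat\Sigma+\zeta^2I$, where $\zeta^4=20\,\mathbb E\|g\|_\mu^4/r$. On this event, every $a$ and every $u\in L_2(\mu)$ satisfy
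$$\langle\mathbb E[a\,g],u\rangle_\mu\le\|a\|_2\,\langle u,\Sigma u\rangle_\mu^{1/2}\le\|a\|_2\left(\max_i|\langle g_i,u\rangle_\mu|+\zeta\|u\|_\mu\right).$$
By the separation theorem, $\mathbb E[a\,g]$ is within $\zeta\|a\|_2$ of some $\sum_ia_ig_i$ with $\sum_i|a_i|\le\|a\|_2$. Take $r=\lceil e^{C\Phi}\rceil$ with $C$ large. Then, with probability at least $0.95$, every $f\in\mathrm{Lip}_1$ has coefficients with
$$\Big\|f-\sum_{i\le r}a_ig_i\Big\|_\mu\le\frac C{\sqrt R},\qquad\sum_{i\le r}|a_i|\le e^{C\Phi}.\tag{8}$$

*Conclusion.* For general $\mu$, apply (8) to the measure $\tilde\mu$ in (2). We have $\|\cdot\|_\mu\le\sqrt2\,\|\cdot\|_{\tilde\mu}$, and by Fact 3 the means of a 1-Lipschitz function under $\mu$ and $\tilde\mu$ differ by at most $C$. Rescaling $f$ and multiplying $R$ by a constant gives error $\epsilon$ on $\mathrm{Lip}_L$. Pooling $O(\log(1/\delta))$ independent batches of features lowers the failure probability to $\delta$. ∎

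## 4 Lower-bounds for Lipschitz functions in $L_2(\mu)$

**Theorem 13 (Formal version of Theorem 2).** *Let $\mu$ be isotropic and log-concave, and let $R=L^2/\epsilon^2\ge C$. Let $E$ be any random subspace of $L_2(\mu)$ of dimension at most $e^{c\Phi(R,d)}$. Then some fixed $f\in\mathrm{Lip}_L$, of the form $2\epsilon\cos\langle\xi,x\rangle$ or $2\epsilon\sin\langle\xi,x\rangle$, has distance greater than $\epsilon$ from $E$ with probability at least $0.9$.*

The theorem follows from an average-case statement. For a real parameter $n>0$, let $s=n/d$, draw $\xi\sim N(0,sI)$, and put $e_\xi(x)=e^{i\langle\xi,x\rangle}$. Let $\mathcal K$ be the integral operator on $L_2(\mu)$ with kernel
$$k(x,x')=\mathbb E_\xi\,e_\xi(x)\overline{e_\xi(x')}=e^{-s|x-x'|^2/2}.$$
It has trace one, and $\mathbb E_\xi\|\Pi e_\xi\|_\mu^2=\operatorname{tr}(\Pi\mathcal K)$ for every orthogonal projection $\Pi$.

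**Lemma 14.** *For every $R\ge C$ there is $n\in[cR,R]$ such that $\operatorname{tr}(\Pi\mathcal K)\le0.01$ for all orthogonal projections $\Pi$ of rank at most $e^{c\Phi(R,d)}$.*

**Proof.** It suffices to treat the ranges $n\ge C_1d$ and $C_1\le n\le d/C_1$, for a large constant $C_1$. Indeed, for suitable $c$ and $C$, the interval $[cR,R]$ meets one of them.

In the first range, Schur's test and Fact 5 give
$$\|\mathcal K\|_{\mathrm{op}}\le\sup_x\int k(x,x')\,\mu(dx')\le(Cd/n)^{d/2},$$
which implies the claim.

In the second range, run the flow of the measure $\tilde\mu$ in (2) for time $T=2\kappa\log(d/n)$, starting from $X_0\sim\tilde\mu$. Put $X=\Psi(X_0)$ and $\bar X=\mathbb E[X\mid W]$. Lemma 9 gives $\mathbb E|X-\bar X|^2\le\kappa n$. By (3), $\bar X$ is a $\sqrt{2T}$-Lipschitz function of $W$. Its mean is that of $\tilde\mu$, which has norm at most $2$ by (2). So for unit $\theta$ and $p\ge1$, the $L_p$ norm of $\langle\bar X,\theta\rangle$ is at most $C\sqrt{Tp}$.

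Reweight the underlying probability space $\Omega$ by $(d\mu/d\tilde\mu)(X)\le2$. Now $X\sim\mu$, and these moment bounds change by at most a factor of two. We regard $L_2(\mu)$ as a subspace of $L_2(\Omega)$. Fact 3 gives $\mathrm{Var}|X|^2\le4\kappa d$, and $d$ is large. Hence the event
$$\mathcal A=\left\{|X-\bar X|\le C\sqrt n,\quad d/2\le|X|^2\le2d\right\}$$
has probability at least $0.999$. Moreover,
$$\|\mathbf 1_{\mathcal A}\langle X,\theta\rangle\|_{L_p(\Omega)}\le C\sqrt{Tn}\qquad\text{for unit }\theta\text{ and }1\le p\le8n.\tag{9}$$

The covariance kernel of $\mathbf 1_{\mathcal A}\,e_\xi(X)$ is the sum over $j\ge0$ of the positive semidefinite kernels
$$k_j=\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal A'}\,e^{-s(|X|^2+|X'|^2)/2}\,\frac{s^j\langle X,X'\rangle^j}{j!},$$
where primes refer to a second copy of $\Omega$. The trace of $k_j$ is the probability that $\mathcal A$ holds and a Poisson variable of mean $s|X|^2$ equals $j$. On $\mathcal A$ this mean lies in $[n/2,2n]$. By Chebyshev's inequality, the terms with $j\notin[n/4,4n]$ have total trace at most $C/n\le0.001$.

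For $j\in[n/4,4n]$, condition on $X'$ and apply (9) with $p=2j$. This gives
$$\|k_j\|_{\mathrm{op}}\le\|k_j\|_{\mathrm{HS}}\le\left(\frac{es}j\sqrt{2d}\cdot C\sqrt{Tn}\right)^j\le\left(C\sqrt{Tn/d}\right)^j\le(n/d)^{j/4}.$$
Splitting $e_\xi$ according to $\mathcal A$, we conclude that
$$\mathbb E_\xi\|\Pi e_\xi\|_\mu^2\le2\Pr[\mathcal A^c]+2\left(0.001+2\operatorname{rank}(\Pi)\,(n/d)^{n/16}\right).$$
This is at most $0.01$ when the rank is at most $e^{c\Phi}$. ∎

**Proof of Theorem 13.** Apply Lemma 14 with $R/8$ in place of $R$, and average over $E$. Since $|\xi|^2\le2n\le R/4$ with probability at least $1/2$, some fixed $\xi$ has $|\xi|^2\le R/4$ and $\mathbb E_E\|\Pi_Ee_\xi\|_\mu^2\le0.02$.

Let $h$ be whichever of the real and imaginary parts of $e_\xi$ has $\|h\|_\mu^2\ge1/2$. By Markov's inequality, with probability at least $0.9$ we have $\|\Pi_Eh\|_\mu^2\le0.2$. In that case $h$ has distance at least $\sqrt{0.3}>1/2$ from $E$. The function $f=2\epsilon h$ has Lipschitz constant at most $2\epsilon|\xi|\le L$, and $|f|\le2\epsilon\le L$. ∎

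## A Random ReLU networks on polytopes

On a polytope, the flow can be implemented by a residual ReLU network with random biases. Clipping the output takes the place of the factor $\mathbf 1_G$. Write $\mathrm{clip}_H(z)=\sigma(z+H)-\sigma(z-H)-H$.

**Theorem 15.** *Let $\mu$ be isotropic and uniform on a polytope with $m$ facets, and let $R\ge1$. There is a random multi-output ReLU network with at most $m^3e^{C\Phi}$ gates such that, with probability at least $0.9$, every $f\in\mathrm{Lip}_L$ is within $\epsilon$ of a clipped linear combination of its outputs.*

**Proof.** Write the polytope as $\mathcal P=\{x:\langle\nu_j,x\rangle\le t_j,\ j\le m\}$ with unit normals $\nu_j$. An isotropic convex body contains the unit ball [KLS95], so $t_j\ge1$. Set
$$V(x)=\frac\lambda2\sum_j\sigma\big(\langle\nu_j,x\rangle-t_j\big)^2,\qquad\lambda=Cd^2.$$
Let $S$ be a random variable with $\Pr[S\ge s]=e^{-\lambda s^2/2}$ for $s\ge0$. Then $\mathbf 1_{\mathcal P}\le e^{-V}\le\mathbb E\,\mathbf 1_{(1+S)\mathcal P}$, and $\mathbb E(1+S)^{d+2}\le2$. Hence $\tilde\mu\propto e^{-V}$ satisfies $\mu\le2\tilde\mu$ and has second-moment matrix at most $2I$. The gradient $\nabla V$ is $\beta$-Lipschitz with $\beta=m\lambda$, and it is computed by $m$ ReLUs. As in Section 3.4, it suffices to obtain error $C/\sqrt R$ on $\mathrm{Lip}_1$ under $\tilde\mu$.

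Let $\bar\Psi$ be the Euler scheme with step $\eta\le1/\beta$, driven by the same Brownian path as $\Psi$. The map $x\mapsto x-\eta\nabla V(x)$ is non-expansive, so the one-step errors add:
$$|\bar\Psi(x)-\Psi(x)|\le\beta\int_0^T\big|X_t-X_{\eta\lfloor t/\eta\rfloor}\big|\,dt.$$
Integration by parts gives $\mathbb E_{\tilde\mu}|\nabla V|^2\le\beta d$. So when $x\sim\tilde\mu$, the right side has $L_2$ norm at most $C\beta T\sqrt{d\eta}$.

In (8), replace each $\Psi_i(x)$ by $\bar\Psi_i(x)$, and treat $\Psi_i(x_i')$ as part of the random bias. Choose $\eta$ of order $\beta^{-2}e^{-C\Phi}$ with $T/\eta$ an integer. By Markov's inequality and the coefficient bound in (8), with probability at least $0.95$ this changes all the approximants by at most $1/\sqrt R$.

Now delete the factor $\mathbf 1_G$ and clip at $H=\sqrt R$. We have $\|f-\mathrm{clip}_Hf\|_{\tilde\mu}\le\|f\|_{L_4}^2/H\le C/\sqrt R$. On $G$, clipping both functions does not increase their distance. The set $G^c$ contributes at most $2H\tilde\mu(G^c)^{1/2}\le2/\sqrt R$. The number of gates is $O(r(m+d)T/\eta)\le m^3e^{C\Phi}$. ∎

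## B Metric entropy and regression

**Theorem 16.** *Let $\mu$ be isotropic and log-concave, let $\epsilon\le c$, and let $\Phi=\Phi(\epsilon^{-2},d)$. Each of the following quantities is $\exp(\Theta(\Phi))$:*

1. *the logarithm of the $\epsilon$-covering number of $\mathrm{Lip}_1$ in $L_2(\mu)$;*
2. *the least number of independent samples $(X,Y)$, with $X\sim\mu$ and $Y=f(X)+N(0,1)$, from which an estimator that knows $\mu$ can achieve $\mathbb E\|\hat f-f\|_\mu^2\le\epsilon^2$ for all $f\in\mathrm{Lip}_1$.*

**Proof.** *Upper-bounds.* Theorem 8 gives a subspace of dimension $r\le e^{C\Phi}$ that is within $\epsilon/4$ of every $f\in\mathrm{Lip}_1$. Covering a ball in this subspace gives entropy at most $r\log(C/\epsilon)$.

For regression, estimate the coefficients of $f$ in an orthonormal basis of the subspace by empirical averages, with $Y$ clipped at $H=C/\epsilon$. Clipping moves the regression function by at most $\|Y\|_{L_4}^2/H\le\epsilon/4$ in $L_2(\mu)$. The total variance with $\ell$ samples is at most $H^2r/\ell$, so $\ell=e^{C\Phi}$ suffices.

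*Lower-bounds.* Apply Lemma 14 with $R=(2000\epsilon)^{-2}$, and let $N\ge1$ be the integer part of its rank bound. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathcal K$ then satisfy $\sum_{j>N}\lambda_j\ge0.99$ and $\sum_{j>N}\lambda_j^2\le0.01/N$.

Let $U$ be the centered Gaussian process with covariance $k$. For every $h\in L_2(\mu)$, Anderson's inequality and the Chernoff bound give
$$\Pr\left[\|U-h\|_\mu^2\le\tfrac12\right]\le\Pr\Big[\sum_{j>N}\lambda_jZ_j^2\le\tfrac12\Big]\le\exp\left(-\frac{0.49^2}{4\sum_{j>N}\lambda_j^2}\right)\le e^{-N},\tag{10}$$
where the $Z_j$ are independent standard Gaussians.

At each point, $U$ is standard Gaussian and $\mathbb E|\nabla U|^2=n$. Put $u=\mathrm{clip}_{10}U$, $t=10^{-4}/n$ and $f=H_tQ_tu$. Since $|Q_tu|\le10$, we have $f\in\mathrm{Lip}_{1000\sqrt n}$. Since $0\preceq H_tQ_t\preceq I$, Fact 4 gives
$$\|u-f\|_\mu^2\le\|u\|_\mu^2-\|Q_tu\|_{\mu_t}^2\le t\|\nabla u\|_\mu^2.$$
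It follows that $\mathbb E\|U-f\|_\mu^2\le4\cdot10^{-4}$, so $\|U-f\|_\mu\le0.1$ with probability at least $0.9$. By (10), every $\frac12$-cover of $\mathrm{Lip}_{1000\sqrt n}$ has at least $0.9e^N$ elements. As $2000\sqrt n\le1/\epsilon$, rescaling proves the entropy bound.

Applied at scale $8\epsilon$, this bound gives an $8\epsilon$-separated subset of $\mathrm{Lip}_1$ whose cardinality has logarithm at least $e^{c\Phi}$. For any two members $f,f'$, the Kullback–Leibler divergence per sample is $\|f-f'\|_\mu^2/2\le C$. Fano's inequality gives the lower-bound on the number of samples. ∎

## C Polynomials of bounded degree do not suffice

This example shows why Theorem 8 cannot be proved by the low-degree method.

**Proposition 17.** *Let $\mu$ be the product of $d$ two-sided exponential distributions of variance one, with $d\ge C$. Some $f\in\mathrm{Lip}_1$ has distance at least $c$ from every polynomial of degree at most $c\log d$.*

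**Proof.** Choose $t$ with $\Pr[X_1>t]=1/d$, and let $f(x)=\min\{1,\sigma(\max_ix_i-t)\}$. Form $X^*$ from $X\sim\mu$ by redrawing a uniformly random coordinate, conditioned to exceed $t+1$.

The event $\{\max_iX_i\le t\}$ has probability at least $1/4$, and on it $f(X)=0$ and $f(X^*)=1$. Restricted to this event, the law of $X^*$ is at most $e^{\sqrt2}\mu$. Hence any $P$ with $\|f-P\|_\mu$ below a small constant satisfies $\|P\|_\mu\le2$ and $\mathbb E(P(X^*)-P(X))^2\ge1/16$.

On the other hand, a univariate polynomial $q$ of degree $k\ge1$ satisfies $\|q\|_{L_4}\le C^k\|q\|_{L_2}$ under any log-concave measure [BK25b, Proposition 2.3]. By Cauchy–Schwarz, for an independent copy $X_1'$ of $X_1$,
$$\mathbb E\left[(q(X_1')-q(X_1))^2\mid X_1'>t+1\right]\le C^k\sqrt d\;\mathrm{Var}\,q.$$
If $P$ has degree $k$, its Efron–Stein decomposition gives $\sum_i\mathbb E\,\mathrm{Var}_iP\le k\,\mathrm{Var}\,P\le4k$, where $\mathrm{Var}_i$ is the variance over coordinate $i$ alone. Therefore $1/16\le4kC^k/\sqrt d$, which forces $k\ge c\log d$. ∎
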